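# Stochastic Adaptive Tracking without Contraction: Threshold and Optimal Rates for Nondegenerate Saturating Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wahlberg and Zhang (2026) sought an adaptive controller that follows the trajectory which the same noise would produce if the true parameter were known. They obtained one when this reference loop contracts uniformly, a condition that excludes multistable and chaotic networks. We study the problem without contraction, for smooth, bounded, identifiable models with Gaussian noise whose reference loop saturates and is nondegenerate. The last two conditions hold for irreducible tanh networks of any depth. Let $\lambda$ be the top Lyapunov exponent of the reference loop. A single controller tracks almost surely whenever $\lambda\le0$. If $\lambda>0$ and the design depends nontrivially on the parameter, every controller fails almost surely at almost every such parameter. We also find the local minimax mean-square error over $T$ steps when the reference feedback hides a parameter direction on which the design depends. It has order $T^{-1/2}$, $(\log T/T)^{1/2}$ or $T^{-\kappa/(\kappa+2)}$ for $\lambda<0$, according as the critical moment $\kappa$ of the linearized loop is above, at or below 2. It has order $1/\log T$ for $\lambda=0$. The same controller attains all these orders without knowing $\lambda$ or $\kappa$.

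**Keywords:** Stochastic nonlinear systems, adaptive tracking, recurrent networks, Lyapunov exponents, fundamental limitations.

## 1 Introduction

We study adaptive control of the system
$$x_{t+1}=F(\theta^*,x_t,u_t)+w_{t+1},\qquad t\ge0,\tag{1}$$
with observed state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, unobserved noise $w_{t+1}$, and unknown parameter $\theta^*\in\Theta\subset\mathbb R^d$. The map $F$ is known and bounded. The basic case is $F=f(Ax+Bu)$ with a saturating $f$, which models recurrent neural networks and opinion formation. Multi-layer networks are also allowed.

A control design mechanism assigns a feedback law $\pi_\theta$ to each parameter. A designer who knew $\theta^*$ would obtain the reference trajectory
$$x^*_{t+1}=F(\theta^*,x_t^*,u_t^*)+w_{t+1},\qquad u_t^*=\pi_{\theta^*}(x_t^*),\qquad x_0^*=x_0.\tag{2}$$
Problem 2 of Zhang, Wahlberg and Zhang (2026) asks for an adaptive controller under which
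$$J_T=\frac1T\sum_{t=0}^{T-1}\big(|x_t-x_t^*|^2+|u_t-u_t^*|^2\big)\tag{3}$$
tends to zero almost surely.

Their solution assumes that any two solutions of (2) approach each other at a deterministic exponential rate. Networks that store a memory or form an opinion violate this, because they expand between their stable states. A small estimation error can then be amplified to order one. This paper determines how much amplification adaptation can tolerate and what it costs.

### 1.1 Related literature

Building on Guo (1996), Zhang et al. (2026) combine weighted least squares with attenuating excitation. Under contraction they obtain a tracking exponent below $1/2$. They allow martingale noise and some unbounded or nonsmooth $f$, which we do not. Li (2026) and Liu et al. (2026) analyze certainty equivalence for more general nonlinear parameterizations. Their target is a given signal, whereas (2) depends on the unknown parameter and the unobserved noise. Boffi et al. (2021) compare with an oracle controller under incremental stability.

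In linear-quadratic control, parameter directions that are invisible under the optimal feedback force regret of order $\sqrt T$ (Simchowitz and Foster, 2020; see also Liu, 2026). Our hidden directions come from that work.

Much is known about trajectories driven by common noise. Baxendale and Stroock (1988) described nearby trajectories through the moment Lyapunov function. Goverse et al. (2025) treated all signs of $\lambda$ for random circle maps. Power laws caused by occasional expansion go back to Kesten (1973) and appear in synchronization in Pikovsky (1992). Lipowski et al. (2003) found an inverse logarithmic response to parameter mismatch for random linear maps. Our Appendix B adapts the Baxendale–Stroock method to perturbations that depend on an arbitrary controller. To our knowledge, neither the solvability threshold nor the optimal rates for (3) have been established without contraction.

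### 1.2 Main contributions

All results concern smooth bounded models with Gaussian noise, at parameters satisfying the saturation and nondegeneracy conditions of Definition 1. The positive results also require identifiability.

- **Solvability.** One controller achieves $J_T\to0$ almost surely whenever $\lambda\le0$ (Theorem 2). If the design depends nontrivially on the parameter, no controller succeeds on a set of positive measure where $\lambda>0$ (Theorem 3). Full actuation does not remove this obstruction.
- **Optimal rates.** When the reference feedback hides a direction on which the design depends, the same controller is locally minimax optimal up to constants, including at the two critical cases (Theorems 2 and 4). It learns from the data how much to explore.
- **Networks.** The dynamical conditions hold for irreducible tanh networks of any depth (Lemma 1). Cooperative one-layer networks with an invertible, primitive closed-loop matrix can be tracked at rate $T^{-1/3}$, however many equilibria they have (Proposition 1).

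Section 2 formulates the problem. Sections 3 and 4 treat estimation and control, Section 5 gives applications, and Section 6 concludes. Proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $G'$ for the Jacobian of $G$, and $\log^-y=\max(-\log y,0)$. Positive constants $c,C$ may change from line to line. They may depend on the model, on $x_0$ and on the fixed parameter under study, but not on $T$, $\epsilon$ or the controller. The relation $\asymp$ means equality up to such constants.

## 2 Preliminaries and Problem Formulation

A controller draws $u_t$ from a Borel kernel given $x_0,\dots,x_t,u_0,\dots,u_{t-1}$. Put $\mathcal F_t=\sigma(x_s,u_s:s\le t)$, and let $\mathbb P_\theta$ be the closed-loop law when the true parameter is $\theta$.

**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. The maps $F$ and $(\theta,x)\mapsto\pi_\theta(x)$ are $C^2$, and $|F|\le D$. Each partial derivative of order one or two that involves $j$ differentiations in $\theta$ is bounded by $L(1+|x|+|u|)^j$ for $F$, and by $L(1+|x|)^j$ for $\pi$. The state $x_0$ is deterministic, and the $w_t$ are i.i.d. $N(0,\Sigma)$ with known $\Sigma\succ0$.

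**Assumption 2.** For all $\theta,\vartheta\in\Theta$,
$$\int_{|x|\le1,\,|u|\le1}|F(\theta,x,u)-F(\vartheta,x,u)|^2\,dx\,du\ge c|\theta-\vartheta|^2.\tag{4}$$

Fix $\theta$ and put $G(x)=G_\theta(x)=F(\theta,x,\pi_\theta(x))$. For $|\mu|\le D$, let $\mathsf E_\mu$ denote expectation for the chain $X_{k+1}=G(X_k)+w_{k+1}$ with $X_0\sim N(\mu,\Sigma)$. Put $\Phi_k=G'(X_{k-1})\cdots G'(X_0)$ and $\Phi_0=I$. The top Lyapunov exponent and the moment Lyapunov function are
$$\lambda=\lim_{k\to\infty}\frac1k\sup_\mu\mathsf E_\mu\log\|\Phi_k\|,\qquad \Lambda(p)=\lim_{k\to\infty}\frac1k\log\sup_\mu\mathsf E_\mu\|\Phi_k\|^p.\tag{5}$$
Both limits exist by subadditivity.

**Definition 1.** An interior point $\theta$ of $\Theta$ is *regular* if there are $\ell\ge1$ and $\eta\in(0,1]$ such that the following hold uniformly in $|\mu|\le D$.

- **(R1)** For each $a>0$, $\|G'\|\le a$ on some ball of radius $4D+1$.
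- **(R2)** $\mathsf E_\mu|y^\top\Phi_\ell v|^{-\eta}\le C$ for all unit vectors $y,v$.
- **(R3)** $\mathsf E_\mu|G(X_0+v)-G(X_0)|^{-\eta}\le C|v|^{-\eta}$ for $0<|v|\le4D$.

Condition (R1) is saturation. Condition (R2) says that perturbations spread to all directions, and (R3) excludes exact collisions of trajectories. For networks, all three follow from one algebraic condition.

**Lemma 1.** *Let $G(x)=\Gamma(\tanh(Wx))$, where $W\in\mathbb R^{k\times n}$ and $\Gamma$ is real analytic near $[-1,1]^k$. Suppose $G$ is irreducible, meaning that for some $\ell$ and all nonzero $y,v$ the function $y^\top G'(\xi_\ell)\cdots G'(\xi_1)v$ of $(\xi_1,\dots,\xi_\ell)$ is not identically zero. Then (R1)–(R3) hold.*

**Lemma 2.** *Let $\theta$ be regular. If $\lambda\ge0$, then $\Lambda(p)>0$ for all $p>0$. If $\lambda<0$, there is $\kappa\in(0,\infty]$ with $\Lambda<0$ on $(0,\kappa)$. When $\kappa$ is finite, $\Lambda(\kappa)=0$ and $\Lambda>0$ on $(\kappa,\infty)$.*

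The proofs are in Appendices E and A. Any statement involving $\kappa$ presupposes $\lambda<0$. Uniform contraction gives $\kappa=\infty$.

If $\pi_\theta$ does not depend on $\theta$, there is nothing to learn. The lower bounds therefore need the following notions.

**Definition 2.** For a unit vector $h\in\mathbb R^d$, put $\beta_h(x)=\partial_uF(\theta,x,\pi_\theta(x))\,\partial_\theta\pi_\theta(x)h$.

- The direction $h$ is *effective* at $\theta$ if no $s\in\mathbb R^n$ satisfies $\beta_h(x)=s-G'(x)s$ for all $x$.
- It is *hidden* at $\theta$ if $|\partial_\theta F(\theta,x,u)h|\le C|u-\pi_\theta(x)|$ for all $x,u$.

To first order, a design error in an effective direction does more than translate the trajectory. A hidden direction can be learned only by departing from the reference feedback.

### 2.1 Examples

**Example 1 (recurrent and opinion networks).** Let $F=a\tanh(Ax+Bu)$ with $a>0$ and $\theta=(A,B)$. Let $\pi_\theta(x)=K(\theta)x+k(\theta)$ with $C^2$ coefficients. Assumptions 1 and 2 hold, the latter because $\tanh$ is strongly monotone on bounded sets.

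Suppose $A_c=A+BK$ is invertible and primitive, that is, the graph of its nonzero entries is strongly connected and aperiodic. Then $G'(x)$ is a diagonal matrix times $A_c$, and the diagonals fill an open set. The function in Lemma 1 is multilinear in these diagonals, with coefficients
$$y_{i_\ell}(A_c)_{i_\ell i_{\ell-1}}\cdots(A_c)_{i_2i_1}(A_cv)_{i_1}.$$
For large $\ell$, primitivity makes one of them nonzero. So $\theta$ is regular if it is interior.

Both $G'$ and $\beta_h$ tend to zero along a generic ray. Hence $h$ is effective exactly when $B[\dot K,\dot k]\ne0$, where the dot denotes the derivative along $h$. If $k\equiv0$, every direction proportional to $(-EK,E)$ is hidden. For the Riccati design with cost matrices $Q,R\succ0$ and solution $P$, the derivative along $(-EK,E)$ is
$$\dot K=-(R+B^\top PB)^{-1}E^\top PA_c$$
(Simchowitz and Foster, 2020). That design therefore has a hidden effective direction whenever $B\neq0$.

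**Example 2 (multi-layer networks).** Let $F$ be a linear readout of a tanh or logistic network of any depth, with weights $\theta$. Let $\pi_\theta$ be an affine map plus such a network, with coefficients $C^2$ in $\theta$. Assumption 1 holds. The identity
$$\tanh(z+z')=\frac{\tanh z+\tanh z'}{1+\tanh z\tanh z'}$$
and induction over the units put $G$ in the form of Lemma 1. Irreducibility thus implies regularity at interior points. By compactness, Assumption 2 holds if $\theta\mapsto F(\theta,\cdot)$ is injective on $\Theta$ with linearly independent partial derivatives.

### 2.2 Problem formulation

The state is stable under every controller, since $|x_t|\le D+|w_t|$ for $t\ge1$. Two questions remain.

**Problem 1.** On which sets of parameters can one controller achieve $J_T\to0$ almost surely?

**Problem 2.** What is the smallest achievable order of $\mathbb E_\theta J_T$?

The answers use the following functions. Here $\psi(\epsilon)$ measures the mean-square effect of a persistent perturbation of size $\epsilon$, and $R_T$ will be the tracking rate.

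| Reference loop | $\psi(\epsilon)$ | $R_T$ |
|---|---|---|
| $\lambda<0,\ \kappa>2$ | $\epsilon^2$ | $T^{-1/2}$ |
| $\lambda<0,\ \kappa=2$ | $\epsilon^2\log(e+1/\epsilon)$ | $(\log T/T)^{1/2}$ |
| $\lambda<0,\ \kappa<2$ | $\epsilon^\kappa$ | $T^{-\kappa/(\kappa+2)}$ |
| $\lambda=0$ | $1/\log(e+1/\epsilon)$ | $1/\log T$ |
| $\lambda>0$ | $1$ | $1$ |

Put $\epsilon_T=(TR_T)^{-1/2}$. In every row $\psi$ is nondecreasing, and
$$\psi(\epsilon_T)\asymp R_T,\qquad \epsilon_T\le CT^{-1/4},\qquad \psi(y\epsilon)\le y^2\psi(\epsilon)\quad(y\ge1).\tag{6}$$

## 3 Parameter Estimation

### 3.1 Parameter estimation algorithm

A *probing block of size $N$* starting at $t_0$ applies independent inputs $u_{t_0},\dots,u_{t_0+N}$, uniform on the unit ball. It returns a measurable minimizer
$$\hat\theta\in\arg\min_{\vartheta\in\Theta}\sum_{t=t_0+1}^{t_0+N}|x_{t+1}-F(\vartheta,x_t,u_t)|^2.\tag{7}$$

The right block size depends on $\kappa$, which must also be estimated. Write $M_j(p,\theta)=\mathsf E_0\|\Phi_j\|^p$, computed from the model $G_\theta$, with $M_j(0,\theta)=1$.

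Run the chains for $\theta$ and $\vartheta$ with the same initial state and noise. By Assumption 1, their states after $j$ steps differ by at most $C^j|\theta-\vartheta|\max_{i<j}(1+|X_i|)$. Hence there is a constant $C_*\ge2$, determined by the known model, with
$$\big(\mathsf E_0\|\Phi_j(\theta)-\Phi_j(\vartheta)\|^2\big)^{1/2}\le C_*^{\,j}|\theta-\vartheta|.\tag{8}$$
Given $T$ and a preliminary estimate $\tilde\theta$, set $k=\lceil\log T/(16\log C_*)\rceil$ and
$$\hat\kappa=\sup\{p\in[0,2]:M_k(p,\tilde\theta)\le1\},\qquad \hat s=\sum_{j=0}^k\min\{1,M_j(2,\tilde\theta)\},$$
$$N_T(\tilde\theta)=\Big\lceil\min\big\{T^{2/(2+\hat\kappa)}+\sqrt{T\hat s},\ T/\log T\big\}\Big\rceil.\tag{9}$$

### 3.2 Convergence analysis

The first result is a moment form of the usual least-squares rate.

**Theorem 1.** *Under Assumptions 1 and 2, for every $q\ge1$ and uniformly in $\theta\in\Theta$,*
$$\mathbb E_\theta\big[|\hat\theta-\theta|^q\mid\mathcal F_{t_0}\big]\le C_qN^{-q/2}.$$

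**Lemma 3.** *Let Assumption 1 hold and let $\theta^*$ be regular with $\lambda\le0$. If $T$ is large and $|\tilde\theta-\theta^*|\le T^{-1/8}$, then $N=N_T(\tilde\theta)$ satisfies*
$$N+T\psi(N^{-1/2})\le CTR_T.$$

Both are proved in Appendix C.

## 4 Nonlinear Adaptive Control

**Algorithm 1.** Set $u_0=u_1=0$. In each epoch $[T,2T)$, $T=2,4,8,\dots$, carry out the following steps until the epoch ends.

1. Run a probing block of size $\lceil\sqrt T\rceil$ to obtain $\tilde\theta$.
2. Run a probing block of size $N_T(\tilde\theta)$ to obtain $\hat\theta$.
3. Apply $u_t=\pi_{\hat\theta}(x_t)$.

The table motivates probing in blocks. An attenuating signal of amplitude $v$ supplies information of order $v^2$ per step, while its cost may be of order $\psi(v)$. For $\kappa<2$ this favors a few inputs of full amplitude.

### 4.1 Adaptive tracking

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\theta^*$ be regular with $\lambda\le0$. Under Algorithm 1:*

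*(i) $J_T\to0$ almost surely under $\mathbb P_{\theta^*}$.*

*(ii) With $R_T$ and $\epsilon_T$ evaluated at $\theta^*$, for all $T\ge2$,*
$$\sup_{\theta\in\Theta,\ |\theta-\theta^*|\le\epsilon_T}\mathbb E_\theta J_T\le CR_T.$$

The proof is in Appendix C.

### 4.2 Fundamental limitations

**Theorem 3.** *Let Assumption 1 hold. Let $\Theta_+$ be the set of regular parameters that have $\lambda>0$ and an effective direction. For every controller and Lebesgue-almost every $\theta\in\Theta_+$,*
$$\liminf_{T\to\infty}J_T>0\qquad\mathbb P_\theta\text{-a.s.}$$

An exceptional set is unavoidable, because the fixed feedback $\pi_{\theta_0}$ tracks perfectly at $\theta_0$. Theorems 2 and 3 together answer Problem 1.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\Theta_0$ be a set of regular parameters, each with an effective direction. Some controller achieves almost sure tracking at almost every point of $\Theta_0$ if and only if $\lambda\le0$ almost everywhere on $\Theta_0$. In that case Algorithm 1 does so.*

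The next theorem matches Theorem 2(ii).

**Theorem 4.** *Let Assumption 1 hold, and let $\theta^*$ be regular with an effective direction. If $\lambda<0$, suppose this direction is also hidden. There are $c>0$ and $T_0$ such that, for every $T\ge T_0$ and every controller,*
$$\sup_{\theta\in\Theta,\ |\theta-\theta^*|\le\epsilon_T}\mathbb E_\theta J_T\ge cR_T.$$

The controller in Theorem 4 may depend on $\theta^*$ and $T$. Algorithm 1 uses neither.

Amplification also matters when no probing is needed. Call the model *self-exciting* if (4) holds with the integral taken over $|x|\le1$ and $u=\pi_{\theta_0}(x)$, uniformly in $\theta_0\in\Theta$. Example 1 with known $B$ has this property.

**Corollary 2.** *Let Assumption 1 hold for a self-exciting model. Let $\theta^*$ be regular, with an effective direction and $\kappa<2$. The minimax value of $\mathbb E_\theta J_T$ over $|\theta-\theta^*|\le T^{-1/2}$ has order $T^{-\kappa/2}$. It is attained by using $\pi_{\hat\theta}$ in each epoch, with $\hat\theta$ fitted by least squares on the preceding epoch.*

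Theorems 3 and 4 and Corollary 2 are proved in Appendix D.

## 5 Applications

### 5.1 Cooperative opinion dynamics

**Proposition 1.** *In Example 1, let $\theta^*$ be interior and let $A_c$ be invertible, primitive and entrywise nonnegative. Then $\lambda<0$ and $\kappa\ge1$. Algorithm 1 therefore tracks almost surely, with $\mathbb E_{\theta^*}J_T=O(T^{-1/3})$. In the local minimax sense, no exponent above $1/3$ holds throughout this class.*

The four-agent network of Zhang et al. (2026, Section 5.1) has such a matrix. Its Jacobian has spectral radius at least $1.4$ where the argument of $\tanh$ vanishes. With Gaussian noise it is therefore not uniformly contracting, but Proposition 1 applies for any $C^2$ pinning gain. For synchronization of order-preserving systems in general, see Flandoli et al. (2017).

### 5.2 Model matching in a recurrent network

Let $F=\tanh(Ax+Bu)$, $m=n$ and $\Sigma=I$, with $B$ invertible throughout $\Theta$. Let $n$ be a power of two, and let $H$ be an orthogonal matrix with entries $\pm n^{-1/2}$. The design
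$$\pi_\theta(x)=B^{-1}(\gamma H-A)x,\qquad\gamma>0,$$
gives the same reference map $G(x)=\tanh(\gamma Hx)$ for every $\theta$. By Example 1, every interior parameter is regular, and every direction that changes only $A$ is effective.

**Proposition 2.** *For every sufficiently large $\gamma$ and all $n\ge n_0(\gamma)$, this loop has $\lambda>0$. For the same $n$, some smaller gain has $\lambda=0$.*

At the large gain, Theorem 3 rules out tracking at almost every parameter, although the plant is fully actuated and the reference map is known. Chaos in large noisy networks was predicted by mean-field theory (Molgedey et al., 1992). Both propositions are proved in Appendix F.

## 6 Conclusions

For the systems considered here, the boundary of adaptive tracking is $\lambda=0$, and the boundary case is solvable. Below it, when a hidden effective direction is present, the critical moment $\kappa$ sets the optimal error.

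The proofs use Gaussian noise and a bounded $F$. They do not cover bounded noise, where a passage between basins may be irreversible, or unbounded activations. We also make no claim that (7) and (9) can be computed efficiently.

## Appendix A. The Linearized Loop and Proof of Lemma 2

Fix a regular parameter. Enlarge $L\ge1$ so that it bounds $\|G'\|$ and the Lipschitz constant of $G'$. Put $\nu=\eta/2$ and
$$(PV)(\mu,v)=\mathsf E_\mu V\big(G(X_0),G'(X_0)v\big).$$
The next lemma is a Markov version of familiar facts about irreducible matrix products (Feng, 2009; Guivarc'h and Le Page, 2016).

**Lemma A.1.** *Uniformly in $0<p\le3$, $k$, $\mu$ and unit $v$,*
$$\mathsf E_\mu|\Phi_kv|^p\asymp\mathsf E_\mu\|\Phi_k\|^p\asymp e^{k\Lambda(p)}.\tag{A.1}$$
*For each such $p$ there is $V_p(\mu,v)\asymp|v|^p$ with $PV_p=e^{\Lambda(p)}V_p$ and, writing $p_1=\min(p,1)$,*
$$|V_p(\mu,v+z)-V_p(\mu,v)|\le C|z|^{p_1}(|v|+|z|)^{p-p_1}.\tag{A.2}$$
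*There is also $V_0(\mu,v)=\log|v|+O(1)$ with $PV_0=V_0+\lambda$ and*
$$V_0(\mu,v+z)-V_0(\mu,v)\le C(|z|/|v|)^\nu.\tag{A.3}$$

**Proof.** Since $|\Phi_\ell v|\le L^{\ell-1}|G'(X_0)v|$, (R2) gives
$$\mathsf E_\mu|G'(X_0)v|^{-\eta}\le C|v|^{-\eta}.\tag{A.4}$$

*Moments.* Put $\bar a_k=\sup_\mu\mathsf E_\mu\|\Phi_k\|^p$ and $\underline a_k=\inf_{\mu,|v|=1}\mathsf E_\mu|\Phi_kv|^p$. The first sequence is submultiplicative and the second is supermultiplicative. Hence $\underline a_k\le e^{k\Lambda(p)}\le\bar a_k$, and it suffices to prove $\bar a_k\le C\underline a_k$.

By (A.4), $\underline a_1\ge c$. Applying $\Phi_k$ to a top singular vector of $\Phi_{k-1}$ gives $\bar a_k\ge c\bar a_{k-1}$. Thus
$$f_k(x):=\mathsf E[\|\Phi_k\|^p\mid X_0=x]\le L^p\bar a_{k-1}\le C\bar a_k.$$
For a large fixed $R$, the event $|X_0|>R$ contributes at most $\bar a_k/2$ to $\mathsf E_\mu f_k(X_0)$. So $\bar a_k\le C\int_{|x|\le R}f_k$.

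Write $\Phi_{k+\ell}=\Psi\Phi_\ell$, and let $y$ be a top right singular vector of $\Psi$. Then
$$|\Phi_{k+\ell}v|\ge\|\Psi\|\,|y^\top\Phi_\ell v|.\tag{A.5}$$
The conditional density of $X_\ell$ given the past is at least $c$ on $|x|\le R$. Replacing it by this lower bound decouples $\Psi$ from $\Phi_\ell$. By (R2) and Jensen's inequality,
$$L^{p\ell}\underline a_k\ge\underline a_{k+\ell}\ge c\int_{|x|\le R}f_k\ge c\bar a_k.$$
This proves (A.1).

The functions $e^{-k\Lambda(p)}\mathsf E_\mu|\Phi_kv|^p$, $k\ge1$, satisfy (A.2) uniformly. On $|v|=1$ they are uniformly Lipschitz in $\mu$, being Gaussian averages of uniformly bounded functions. By the Arzelà–Ascoli theorem, their Cesàro averages converge along a subsequence. The limit is the required $V_p$.

*Logarithms.* We first claim that
$$\mathsf E_\mu\big(\|\Phi_k\|/|\Phi_kv|\big)^\nu\le C\qquad(|v|=1).\tag{A.6}$$
For $k\le\ell$ the ratio is at most $L^\ell/|\Phi_\ell v|$, and (R2) applies. For $k>\ell$ it is at most $L^\ell/|y^\top\Phi_\ell v|$ by (A.5). Under the law that draws $X_\ell$ afresh from $N(0,\Sigma)$, the vector $y$ is independent of $\Phi_\ell$. The density of the true law with respect to this one has bounded second moment, since $|G|\le D$. Cauchy–Schwarz and (R2) give (A.6).

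Put $h_k(\mu,v)=\mathsf E_\mu\log|\Phi_kv|$ and $\bar h_k(\mu)=\mathsf E_\mu\log\|\Phi_k\|$. By (A.6), $0\le\bar h_k-h_k\le C$ on $|v|=1$. With (A.4), this yields
$$\bar h_{k+1}(\mu)=\mathsf E_\mu\bar h_k(G(X_0))+O(1).$$
The laws $N(\mu,\Sigma)$, $|\mu|\le D$, share a component of positive mass. Therefore $\operatorname{osc}\bar h_{k+1}\le(1-c)\operatorname{osc}\bar h_k+C$, and the oscillations stay bounded. Since $\sup\bar h_k$ is subadditive and $\inf h_k$ is superadditive,
$$\inf_{\mu,|v|=1}h_k\le k\lambda\le\sup_\mu\bar h_k\le\inf_{\mu,|v|=1}h_k+C.\tag{A.7}$$

The functions $h_k-k\lambda$ satisfy (A.3), by (A.6) and $\log(1+s)\le s^\nu/\nu$. On $|v|=1$ they are Gaussian averages of functions bounded by $C+|\log|G'(x)v||$. By (A.4) and Cauchy–Schwarz, they are equicontinuous in $\mu$. A subsequential limit of their Cesàro averages is $V_0$. ∎

**Proof of Lemma 2.** The function $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(p)\ge p\lambda$. This settles the case $\lambda>0$.

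If $\lambda<0$, choose $k$ with $\sup\bar h_k\le-1$. The variable $\log\|\Phi_k\|$ is bounded above and has bounded second moment. So $\bar a_k\le1-p+Cp^2<1$ for small $p$. Convexity gives the assertions about $\kappa$.

Suppose $\lambda=0$ and $\Lambda(p)=0$ for some $p>0$. By convexity we may take $p\le3$. Then $V_0(G(X_{k-1}),\Phi_kv)$ is a martingale whose positive part has bounded mean, by (A.1). It converges almost surely. But by (R1), it falls by at least one at each step with conditional probability at least $c$. This is a contradiction. ∎

## Appendix B. Perturbations of the Reference Loop

Let $X_{t+1}=G(X_t)+w_{t+1}$ at a regular parameter. Suppose $e_t$ is $\mathcal F_{t-1}$-measurable, $|e_t|\le4D$, and
$$e_{t+1}=G(X_t+e_t)-G(X_t)+b_t.\tag{B.1}$$
Let $t_0\ge1$, and let $\tau\ge t_0$ be a bounded random time with $\{t<\tau\}\in\mathcal F_{t-1}$. Write
$$S[\xi]=\mathbb E\Big[\sum_{t_0\le t<\tau}\xi_t\ \Big|\ \mathcal F_{t_0-1}\Big],\qquad\mathcal L=\log(1/\epsilon).$$

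**Proposition B.1.** *Fix $C_0>0$. The following hold for all small $\epsilon$, with the hypotheses imposed for $t_0\le t<\tau$ in (i) and for all $t\ge t_0$ in (ii).*

*(i) If $\lambda\le0$ and $|b_t|\le C_0\epsilon(1+|w_t|)$, then*
$$S[|e|^2]\le C\big(\psi(\epsilon)S[1]+\mathcal L\big).$$

*(ii) Let $h$ be effective. Suppose an adapted sequence $g_t\ge0$ satisfies $|b_t|\le C_0\epsilon(1+|w_t|+g_t)$ and, whenever $g_t\le1$,*
$$|b_t-\epsilon\beta_h(X_t)|\le C_0\epsilon(1+|w_t|)^2(\epsilon+|e_t|+g_t).\tag{B.2}$$
*Then*
$$S\big[|e|^2+\min(g^2,\mathcal L)\big]\ge c\psi(\epsilon)S[1]-C\mathcal L.$$

### B.1 One-step estimates

In this subsection assume $|b_t|\le C\epsilon(1+|w_t|)$. Put
$$\mu_t=G(X_{t-1}),\qquad r=|e_t|,\qquad\bar r=r+\epsilon,\qquad\rho=\bar r+\epsilon/\bar r.$$
Functions are evaluated at $(\mu_t,e_t)$, and a superscript $+$ denotes the value at time $t+1$. One-step probabilities and expectations are conditional on $\mathcal F_{t-1}$. Write $\Delta U=\mathbb EU^+-U$. The sum $S[\Delta U]$ telescopes, so $|S[\Delta U]|\le\operatorname{osc}U$.

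By (R1), for every $a>0$ there are $c_a,C_a>0$ with
$$\mathbb P(r^+\le ar+C_a\epsilon)\ge c_a.\tag{B.3}$$
Also $e^+=G'(X_t)e_t+z$, where $|z|\le Lr^2+|b_t|\le C(1+|w_t|)\bar r\rho$. Hence (A.2) gives
$$\big|\Delta V_p-(e^{\Lambda(p)}-1)V_p\big|\le C\bar r^p\rho^{\min(p,1)}.\tag{B.4}$$

Suppose $\kappa\le2$. Choose $0<s\le\min(\kappa,1)/2$, with $s\le2-\kappa$ if $\kappa<2$. On the range $K\epsilon\le r\le\delta$, the quantity $\rho$ is small if $K$ is large and $\delta$ is small. There (B.4) gives
$$\Delta V_{\kappa+s}\ge c\bar r^{\kappa+s},\qquad-\Delta V_{\kappa-s}\ge c\bar r^{\kappa-s},\qquad|\Delta V_\kappa|\le C\bar r^\kappa\rho^{2s}.$$
Since $\bar r^{\kappa+s}+\epsilon^s\bar r^{\kappa-s}\ge\bar r^\kappa\rho^s$, we can fix $K$ and $\delta$ so that, for every $M\ge1$,
$$\Delta\big(V_{\kappa+s}-M\epsilon^sV_{\kappa-s}\pm V_\kappa\big)\ge c(\bar r^{\kappa+s}+\epsilon^\kappa)\quad\text{if }K\epsilon\le r\le\delta.\tag{B.5}$$

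For $\lambda\ge0$ we use $Y=\max(V_0+\mathcal L,0)$. It equals $\log(\bar r/\epsilon)+O(1)$ and lies in $[0,\mathcal L+C]$. With $\omega=\nu/2$, we claim
$$\mathbb E(Y^+-Y)^2\le C,\qquad|\Delta Y-\lambda|\le C\big(e^{-\omega Y}+e^{-\omega(\mathcal L-Y)}\big).\tag{B.6}$$
The first bound follows from (R3) and
$$|\log(\bar r^+/\bar r)|\le C+\log(1+|b_t|/\epsilon)+\log^-\frac{|G(X_t+e_t)-G(X_t)|}{r},$$
where the last term is omitted if $r=0$.

For the second, choose $C_1$ so that $|v|\ge C_1\epsilon$ implies $V_0(\mu,v)\ge-\mathcal L$. If $r<C_1\epsilon$, then $Y\le C$ and the first bound suffices. Otherwise put
$$\tilde Y=V_0(\mu^+,G'(X_t)e_t)+\mathcal L,\qquad\zeta=\frac{|z|+C_1\epsilon}{|G'(X_t)e_t|}.$$
Then $\mathbb E\tilde Y=Y+\lambda$. By (A.4) and Cauchy–Schwarz, $\mathbb E(\tilde Y-Y)^2\le C$ and $\mathbb E\zeta^\nu\le C\rho^\nu$.

On $\{\zeta\le1/2\}$ we have $|e^+|\ge|G'(X_t)e_t|/2+C_1\epsilon$. Using (A.3) in both directions gives $|Y^+-\tilde Y|\le C\zeta^\nu$ there. The complementary event has probability at most $C\rho^\nu$ and contributes at most $C\rho^{\nu/2}$. Since $\rho\asymp e^{-Y}+e^{Y-\mathcal L}$, (B.6) follows.

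Finally, by (B.3) there is $a_0$ such that $Y\ge a_0$ implies $\mathbb P(Y^+\le Y-2)\ge c$. For a convex $C^1$ function $\chi$, the remainder $\chi(Y^+)-\chi(Y)-\chi'(Y)(Y^+-Y)$ is nonnegative. On that event it is at least $\chi'(Y)-\chi'(Y-1)$. Thus
$$\Delta\chi(Y)\ge\chi'(Y)\Delta Y+c\big(\chi'(Y)-\chi'(Y-1)\big)\mathbf 1\{Y\ge a_0\}.\tag{B.7}$$

### B.2 Proof of part (i)

We begin with a truncation argument. Let $p,p',q>0$ with $p\le2$. Suppose $|W|\le C$ and, for $r\le\delta$,
$$cr^p\le W\le Cr^{p'},\qquad\Delta W\le C\epsilon^p-c\bar r^q.$$
We claim that
$$S[\bar r^q]\le C(\epsilon^pS[1]+1).\tag{B.8}$$
Put $U=\min(W,W_0)$ for $r\le\delta$ and $U=W_0$ otherwise. Choose the constant $W_0>0$ so small that $U<W_0$ implies $r<\delta/(2L)$.

If $U<W_0$, then $U^+\le W^+$ unless $|b_t|>\delta/2$, an event of probability $O(\epsilon^2)$. So $\Delta U\le C\epsilon^p-c\bar r^q$. If $U=W_0$, then $U^+\le U$, and (B.3) gives $U^+\le W_0/2$ with probability at least $c$. The same drift bound follows. Summing proves (B.8).

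*Case $\kappa>2$.* By (B.4), the claim applies to $W=V_p$ with $q=p$ whenever $p<\kappa$ and $p\le2$. Take $p=2$.

*Case $\kappa<2$.* Take $W=V_\kappa-V_{\kappa+s}+\epsilon^sV_{\kappa-s}$, and decrease $\delta$ so that $W\ge cr^\kappa$ for $r\le\delta$. For $r<K\epsilon$, (B.4) gives $|\Delta W|\le C\epsilon^\kappa$. With (B.5), the claim yields
$$S[\bar r^{\kappa+s}]\le C(\epsilon^\kappa S[1]+1).\tag{B.9}$$
This suffices, since $\kappa+s\le2$ and $r$ is bounded.

*Case $\kappa=2$.* Inequality (B.9) still holds, as does (B.8) with $p=q=1$. By (B.4),
$$S[|\Delta V_2|]\le CS[\bar r^3+\epsilon\bar r]\le C(\epsilon^2S[1]+1).$$
Put $\alpha=V_2+\epsilon^2$. The function $\alpha\log\alpha$ is bounded and convex in $\alpha$, with derivative $O(\mathcal L)$. For a large $K_1$ and $r\ge K_1\epsilon$, (B.3) gives $\alpha^+\le\alpha/2$ with probability at least $c$. On this event the convexity remainder is at least $c\alpha$. Hence
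$$\Delta(\alpha\log\alpha)\ge cr^2\mathbf 1\{r\ge K_1\epsilon\}-C\mathcal L|\Delta V_2|.$$
Summing gives $S[r^2]\le C\mathcal L(\epsilon^2S[1]+1)$.

*Case $\lambda=0$.* Put $\varphi(y)=e^{-\omega(\mathcal L-y)/2}$ and $\chi(y)=y^2/(2\mathcal L)-c_0\varphi(y)$. Choose $c_0>0$ so that $\chi'\ge1/4$ on the part of the range of $Y$ above $\mathcal L/2$. By (B.6),
$$\Delta\big(Y^2/(2\mathcal L)\big)\le C/\mathcal L+C\varphi(Y)^2.$$
For large $a$, (B.6) and (B.7) give $\Delta\varphi(Y)\ge c\varphi(Y)$ on $a\le Y\le\mathcal L-a$, with $c$ independent of $a$. For $Y<a$, both $\varphi(Y)$ and $-\Delta\varphi(Y)$ are at most $C/\mathcal L$. So, for a large fixed $a$,
$$\Delta\chi(Y)\le C/\mathcal L-c\varphi(Y)\qquad\text{if }Y\le\mathcal L-a.$$

The function $U=\chi(\min(Y,\mathcal L-a))$ inherits this bound. If $Y>\mathcal L-a$, then $U$ is at its maximum. By (B.3) it falls by at least $1/4$ with probability at least $c$. Since $\varphi(Y)\ge cr^2$, we have $\Delta U\le C/\mathcal L-cr^2$ everywhere. Summing, with $\operatorname{osc}U\le C\mathcal L$, completes part (i). ∎

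### B.3 Proof of part (ii)

Put $\mathcal Q=S[r^2+\min(g^2,\mathcal L)]+\mathcal L$. We must show that $\psi(\epsilon)S[1]\le C\mathcal Q$.

*Step 1: the error often exceeds a multiple of $\epsilon$.* We claim that
$$S[1]\le C\big(S[\mathbf 1\{r>K'\epsilon\}]+\mathcal Q\big)\tag{B.10}$$
for some $K'>0$ if $\kappa>2$, and for every fixed $K'$ in the other cases.

Consider the affine maps $\mathcal T_x(v)=G'(x)v+\beta_h(x)$. We show that each $v$ with $|v|\le K'$ is sent outside this ball by some composition of them. If $\kappa>2$, choose $\xi$ with $\beta_h(\xi)\ne0$ and take $K'=|\beta_h(\xi)|/(2L+2)$. Then $\mathcal T_\xi$ works.

In the other cases $\Lambda(3)>0$. Suppose $\mathcal T_x(v)=v_1$ and $\mathcal T_x(v_1)=v_2$ for all $x$. Then $G'(x)(v_1-v)=v_2-v_1$, and (R1) forces $v_2=v_1$. This contradicts effectiveness. So $v$ has two distinct images after one or two steps. By (A.1), suitable products of Jacobians enlarge their difference without bound. One of the two therefore leaves the ball.

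Each such exit persists under small changes of $v$ and of the points used, and under small additive errors. By compactness, finitely many compositions suffice, of length at most $k$. The chain follows any one of them within a fixed tolerance with conditional probability at least $c$.

While it does so with $r\le K'\epsilon$ and $g\le\delta'$, (B.2) gives
$$e_{t+1}/\epsilon=\mathcal T_{X_t}(e_t/\epsilon)+O(\epsilon+\delta').$$
Fix $\delta'$ small. Then, with probability at least $c$ given $\mathcal F_{t-1}$, some time in $[t,t+k]$ has $r>K'\epsilon$ or $g>\delta'$. Summing over $t<\tau$ counts each such time at most $k+1$ times, with a boundary term of at most $k$. This proves (B.10).

For $\kappa>2$, multiplying (B.10) by $\epsilon^2$ finishes the proof.

*Step 2: removing large values of $g_t$.* Let $\Delta^\circ$ be the one-step drift with $b_t$ replaced by $b_t^\circ=b_t\mathbf 1\{g_t\le1+|w_t|\}$. The estimates of Section B.1 hold for $\Delta^\circ$.

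When $b_t^\circ\neq b_t$, we have $g_t>1$ and $|b_t|\le C\epsilon g_t$. The replacement then changes $Y^+$ by at most $C\min(g_t^2,\mathcal L)$. Consequently
$$S[\Delta^\circ U]\le C\mathcal Q\tag{B.11}$$
whenever $|U|\le C$ or $U$ is a $C$-Lipschitz function of $Y$.

*Step 3: $\kappa\le2$.* Put $W=\max(V_\kappa+V_{\kappa+s}-M\epsilon^sV_{\kappa-s},0)$. Choose $M$ so that $W=0$ for $r\le K\epsilon$. Then choose $K'$ so that $W>0$ for $r>K'\epsilon$. Where $W=0$ its drift is nonnegative. So (B.5) gives
$$\Delta^\circ W\ge c\epsilon^\kappa\mathbf 1\{r>K'\epsilon\}\qquad(r\le\delta).$$

For $\sqrt\epsilon\le y\le\delta$, put $U=\min(y^{-\kappa}W,C_2)$. Choose $C_2$ so that the truncation is inactive for $r\le(L+1)y$. Since $\mathbb P(|b_t^\circ|>y)\le C\epsilon^3$,
$$\Delta^\circ U\ge(\epsilon/y)^\kappa\big(c\mathbf 1\{r>K'\epsilon\}-C\epsilon\big)-C\mathbf 1\{r\ge y\}.$$
By (B.10) and (B.11),
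$$(\epsilon/y)^\kappa S[1]\le C\big(S[\mathbf 1\{r\ge y\}]+\mathcal Q\big).$$
Multiply by $y$ and integrate over $[\sqrt\epsilon,\delta]$. The left side has order $\psi(\epsilon)S[1]$, and the right side is at most $C\mathcal Q$.

*Step 4: $\lambda>0$.* Take $U=\max(Y-a,0)$ with $a$ large. By (B.6),
$$\Delta^\circ U\ge\tfrac\lambda2\mathbf 1\{Y\ge a\}-C\mathbf 1\{Y>\mathcal L-a\}.$$
The last indicator is at most $Cr^2$. Also $r>K'\epsilon$ implies $Y\ge a+1$ if $K'$ is large. Now apply (B.10) and (B.11).

*Step 5: $\lambda=0$.* Let $\chi$ be the $C^1$ function that vanishes on $(-\infty,a]$ and has $\chi''(y)=1/\mathcal L+\varphi(y)$ for $y>a$. On the range of $Y$,
$$0\le\chi'(y)\le y/\mathcal L+2\varphi(y)/\omega\le C.$$
For $Y>a$, (B.6) therefore gives
$$\chi'(Y)|\Delta^\circ Y|\le C\big((1+Y)e^{-\omega Y}+\varphi(Y)\big)\chi''(Y).$$
For large $a$, (B.7) yields $\Delta^\circ\chi(Y)\ge c/\mathcal L$ on $[a+1,\mathcal L-a]$. On $[a,a+1]$ the drift is nonnegative, because $\chi'(Y-1)=0$ and $|\Delta^\circ Y|$ is small. It is also nonnegative below $a$. Thus
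$$\Delta^\circ\chi(Y)\ge(c/\mathcal L)\mathbf 1\{Y\ge a+1\}-C\mathbf 1\{Y>\mathcal L-a\}.$$
Conclude as in Step 4. ∎

## Appendix C. Proofs of Theorem 1, Lemma 3 and Theorem 2

**Proof of Theorem 1.** Condition on $\mathcal F_{t_0}$. It suffices to treat $q>\max(d,2)$. Put $f_t(\vartheta)=F(\vartheta,x_t,u_t)-F(\theta,x_t,u_t)$ and $\mathcal M(\vartheta)=\sum_tw_{t+1}^\top f_t(\vartheta)$. By (7) and convexity of $\Theta$,
$$\sum_t|f_t(\hat\theta)|^2\le2\mathcal M(\hat\theta)\le2|\hat\theta-\theta|\sup_\Theta|\nabla\mathcal M|.$$
Burkholder's inequality bounds the $q$th moments of $\nabla\mathcal M(\vartheta)$ and $\nabla^2\mathcal M(\vartheta)$ by $CN^{q/2}$. The embedding of $W^{1,q}(\Theta)$ in $C(\Theta)$ gives the same bound for $\sup|\nabla\mathcal M|$.

The functions $(F(\vartheta,\cdot)-F(\theta,\cdot))/|\vartheta-\theta|$ are uniformly Lipschitz on the product of the unit balls. By (4), there is a fixed finite partition into cells of positive volume such that each function has norm at least $c$ throughout some cell. At every step, each cell is visited with conditional probability at least $c$.

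By Azuma's inequality, all cells are visited at least $cN$ times outside an event of probability $Ce^{-cN}$. Then $\sum_t|f_t(\vartheta)|^2\ge cN|\vartheta-\theta|^2$ for all $\vartheta$, and so $|\hat\theta-\theta|\le CN^{-1}\sup|\nabla\mathcal M|$. On the exceptional event, use boundedness of $\Theta$. ∎

**Proof of Lemma 3.** Always $\sqrt T\le N\le1+T/\log T$. This suffices when $\lambda=0$.

Let $\lambda<0$. By (8), (A.1) and $(a+b)^p\le2(a^p+b^p)$, for $j\le k$ and $0<p\le2$,
$$ce^{j\Lambda(p)}-CT^{-p/16}\le M_j(p,\tilde\theta)\le Ce^{j\Lambda(p)}+CT^{-p/16}.$$
If $\kappa>2$, this gives $\hat\kappa=2$ and $\hat s\asymp1$.

If $\kappa\le2$, convexity gives $|\Lambda(p)|\ge c|p-\kappa|$ for $p\ge\kappa/2$. So for a large constant $C'$, we have $M_k(\kappa-C'/k,\tilde\theta)<1$ and $M_k(p,\tilde\theta)>1$ for $\kappa+C'/k\le p\le2$. Hence $\hat\kappa=\kappa+O(1/\log T)$. Also $\hat s\asymp\log T$, since $\Lambda(2)\ge0$.

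In each case $N\asymp TR_T$, and (6) finishes the proof. ∎

**Proof of Theorem 2.** *(ii).* Consider a large epoch $[T,2T)$ under $\mathbb P_\theta$, where $|\theta-\theta^*|\le C\epsilon_T$. By Theorem 1 and (6), $|\tilde\theta-\theta^*|\le T^{-1/8}$ outside an event of probability $O(1/T)$. Every step costs at most $C(1+|w_t|^2)$. Probing therefore costs at most $C\mathbb E_\theta N$ in expectation.

Let $X_t$ be the chain of $G_{\theta^*}$ driven by the actual noise from $x_0$. Condition on the history through the first step of stage 3, and put $\epsilon=|\hat\theta-\theta|+\epsilon_T$. During that stage, both $x_t-X_t$ and $x_t^*-X_t$ satisfy (B.1) with $|b_t|\le C\epsilon(1+|w_t|)$. Moreover,
$$|u_t-u_t^*|\le C|x_t-x_t^*|+C\epsilon(1+|w_t|).\tag{C.1}$$
Proposition B.1(i) bounds the conditional cost of the remaining steps by $C(T\psi(\epsilon)+\log T)$. This bound is trivial when $\epsilon$ is not small.

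By Theorem 1 and (6), the mean of $\psi(\epsilon)$ given the first block is at most $C(\psi(N^{-1/2})+R_T)$. Lemma 3 now bounds the expected epoch cost by $CTR_T$, the exceptional event contributing $O(1)$.

For a horizon $T'$ and dyadic $T\le T'$, we have $\epsilon_{T'}\le C\epsilon_T$ and $\sum_TTR_T\le CT'R_{T'}$. This proves (ii).

*(i).* Take $\theta=\theta^*$, so that $X_t=x_t^*$. Since $N\ge\sqrt T$, Theorem 1 and the Borel–Cantelli lemma give $|\hat\theta-\theta^*|\le T^{-1/8}$ in all late epochs.

In an epoch where this holds, split stage 3 into blocks of length $\lceil\log^2T\rceil$. Apply Proposition B.1(i) with $\epsilon=T^{-1/8}$. The conditional mean of the squared state error per step in each block is $O(1/\log T)$. By Azuma's inequality, its total is $O(T/\log T)$ outside an event of probability $\exp(-cT/\log^4T)$. These probabilities are summable over epochs.

The input error is handled by (C.1) and the strong law of large numbers. The $O(T/\log T)$ probing steps cost $o(T)$, by Cauchy–Schwarz and $\sum_{t<2T}|w_t|^4=O(T)$. Thus the epoch cost is $o(T)$ almost surely, and $J_T\to0$. ∎

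## Appendix D. Proofs of Theorems 3 and 4 and Corollary 2

Each candidate parameter $\vartheta$ determines a reference trajectory from the observed data:
$$x^*_{t+1}(\vartheta)=G_\vartheta(x_t^*(\vartheta))+x_{t+1}-F(\vartheta,x_t,u_t),\qquad x_0^*(\vartheta)=x_0.$$
Let $J_T(\vartheta)$ be the corresponding cost. It equals $J_T$ under $\mathbb P_\vartheta$. The difference $x_t-x_t^*(\vartheta)$ is $\mathcal F_{t-1}$-measurable and has norm at most $2D$.

Fix a regular $\theta$ with effective direction $h$, put $\theta'=\theta+\epsilon h$, and work under $\mathbb P_\theta$. Set
$$X_t=x_t^*(\theta),\qquad e_t=x_t^*(\theta')-X_t,\qquad g_t^2=|x_t-X_t|^2+|u_t-\pi_\theta(X_t)|^2.$$
Then (B.1) holds with
$$b_t=(G_{\theta'}-G_\theta)(X_t+e_t)-f_t,\qquad f_t=F(\theta',x_t,u_t)-F(\theta,x_t,u_t).$$
By the chain rule, $\partial_\theta G_\theta(x)h=\partial_\theta F(\theta,x,\pi_\theta(x))h+\beta_h(x)$. Taylor's formula and Assumption 1 therefore give the hypotheses of Proposition B.1(ii), for every controller. Also
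$$|e_t|^2+g_t^2\le3g_t^2+2|x_t-x_t^*(\theta')|^2.\tag{D.1}$$
The relative entropy of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$ on $\mathcal F_T$ is
$$\mathrm{KL}=\tfrac12\sum_{t<T}\mathbb E_\theta f_t^\top\Sigma^{-1}f_t.\tag{D.2}$$
In bounds at $t=0$, read $w_0$ as $x_0$.

**Proof of Theorem 4.** Take $\theta=\theta^*$. We may assume $\mathbb E_\theta J_T\le R_T$, since otherwise there is nothing to prove. Let $a\in(0,1)$ be a small constant.

If $\lambda\ge0$, take $\epsilon=aT^{-1/2}$. Since $|f_t|\le C\epsilon(1+|w_t|+g_t)$, we get $\mathrm{KL}\le Ca^2$.

If $\lambda<0$, take $\epsilon=a\epsilon_T$. We have
$$|f_t|\le C\epsilon g_t+C\epsilon^2(1+|w_t|)^2.$$
For $g_t\le1+|w_t|$, this follows from Taylor's formula because $h$ is hidden. Otherwise it follows from the preceding bound on $f_t$. Thus $\mathrm{KL}\le C(\epsilon^2TR_T+T\epsilon^4)\le Ca^2$.

Let $Z_t$ be the density of $\mathbb P_{\theta'}$ with respect to $\mathbb P_\theta$ on $\mathcal F_t$. Put $t_0=1$ and
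$$\tau=\min\big(T,\ \inf\{t\ge1:Z_{t-1}<1/2\}\big).$$
Then $\mathbb P_{\theta'}(\tau<T)\le\frac12\mathbb P_\theta(\tau<T)$. By Pinsker's inequality, $\mathbb P_\theta(\tau<T)\le\sqrt{2\,\mathrm{KL}}\le1/2$ for small $a$. Furthermore,
$$T\,\mathbb E_{\theta'}J_T\ge\sum_{t=1}^{T-1}\mathbb E_\theta Z_{t-1}|x_t-x_t^*(\theta')|^2\ge\tfrac12\mathbb E_\theta\sum_{1\le t<\tau}|x_t-x_t^*(\theta')|^2.$$
Combining this with (D.1) and Proposition B.1(ii) gives
$$3T\,\mathbb E_\theta J_T+4T\,\mathbb E_{\theta'}J_T\ge cT\psi(\epsilon)-C\log T.\tag{D.3}$$
For large $T$ we have $\epsilon\le\epsilon_T$, $\psi(\epsilon)\asymp R_T$ and $TR_T\ge\sqrt T$. The theorem follows. ∎

**Proof of Corollary 2.** The choice $\epsilon=aT^{-1/2}$ in the last proof does not require $h$ to be hidden. So (D.3) gives the lower bound.

For the upper bound, self-excitation lets the proof of Theorem 1 run with $u_t=\pi_{\theta_0}(x_t)$, uniformly in $\theta_0$. The estimate used in epoch $[T,2T)$ thus has mean-square error $O(1/T)$. The proof of Theorem 2(ii) bounds the epoch cost by $C(T^{1-\kappa/2}+\log T)$. Sum over epochs. ∎

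**Proof of Theorem 3.** Let $\theta\in\Theta_+$. The vectors $h$ for which $\beta_h=s-G's$ for some $s$ form a proper linear subspace. Hence some coordinate vector $h$ is effective.

Let $T^{-4}\le\epsilon\le T^{-3}$, and split $[1,T)$ into blocks of length $\lceil C'\log T\rceil$ with $C'$ large. By Proposition B.1(ii), the sum of $|e_t|^2+\min(g_t^2,\mathcal L)$ over a block has conditional mean at least $c\log T$. It is bounded by $C\log^2T$. Azuma's inequality and (D.1) give
$$\mathbb P_\theta\big(J_T(\theta)\le c,\ J_T(\theta+\epsilon h)\le c\big)\le\exp(-cT/\log^3T).\tag{D.4}$$

We finish with a packing argument in the manner of Rissanen (1986). Fix a coordinate vector $h$ and an integer $i\ge1$, and put $\mathcal E_T(\theta)=\{J_T(\theta)\le1/i\}$. Let $\mathcal S$ be the Borel set of $\theta\in\Theta$ such that, for every dyadic $T\ge i$ and every integer $1\le l\le T$,
$$\theta+lT^{-4}h\in\Theta,\qquad\mathbb P_\theta\big(\mathcal E_T(\theta)\cap\mathcal E_T(\theta+lT^{-4}h)\big)\le T^{-2}.$$
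By (D.4), these countably many sets cover $\Theta_+$. It suffices to treat one of them.

Fix $\theta_0\in\mathbb R^d$, and consider those points $\theta_l=\theta_0+lT^{-4}h$, $1\le l\le T$, that lie in $\mathcal S$. The events
$$\mathcal E'_l=\mathcal E_T(\theta_l)\setminus\bigcup_{l'>l}\mathcal E_T(\theta_{l'})$$
are disjoint, and $\mathbb P_{\theta_l}(\mathcal E_T(\theta_l))\le\mathbb P_{\theta_l}(\mathcal E_l')+1/T$.

Let $\tilde{\mathbb P}$ refer to the controller that replaces every input of norm above $T$ by zero. On $\mathcal E_T(\theta_l)$ we have $|u_t|\le\sqrt T+C(1+|w_t|)$ for $t<T$. Therefore $\mathbb P_{\theta_l}(\mathcal E'_l)\le\tilde{\mathbb P}_{\theta_l}(\mathcal E'_l)+C/T$.

By (D.2), the pairwise relative entropies of the $\tilde{\mathbb P}_{\theta_l}$ are at most $CT\cdot T^2\cdot T^{-6}$. Their total variation distances are thus $O(T^{-3/2})$. Since the $\mathcal E'_l$ are disjoint,
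$$\sum_{l:\,\theta_l\in\mathcal S}\mathbb P_{\theta_l}(\mathcal E_T(\theta_l))\le C.$$
The sum vanishes for $\theta_0$ outside a bounded set. Integrating over $\theta_0$ yields
$$\int_{\mathcal S}\mathbb P_\theta(\mathcal E_T(\theta))\,d\theta\le C/T.$$
This is summable over dyadic $T$. By Fubini and Borel–Cantelli, for almost every $\theta\in\mathcal S$ we have $J_T>1/i$ for all large dyadic $T$, almost surely. Finally, $J_t\ge J_T/2$ for $T\le t\le2T$. ∎

## Appendix E. Proof of Lemma 1

Let $W_j$ be the rows of $W$. Choose $v$ with $W_jv\ne0$ for every nonzero row. Then $G'(x+sv)\to0$ as $s\to\infty$, uniformly for bounded $x$. This is (R1).

For (R2) and (R3), consider two families of functions $\phi_\alpha$, each with $\alpha$ in a compact set:
$$y^\top G'(\xi_\ell)\cdots G'(\xi_1)v\quad(|y|=|v|=1),\qquad\frac{G(x+sv)-G(x)}s\quad(|v|=1,\ 0\le s\le4D).$$
The second is read as $G'(x)v$ at $s=0$. Both families are jointly continuous, and each member is analytic.

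No member vanishes identically. For the first family and for $s=0$, this is irreducibility. If $G(\cdot+sv)\equiv G$ with $s>0$, then $G'(x)v=G'(x+isv)v$ for every integer $i$. The right side tends to zero as $i\to\infty$, since each factor $\operatorname{sech}^2(W_j(x+isv))W_jv$ does. This contradicts irreducibility.

Change variables by applying $\tanh$ to each of the, say, $N$ state coordinates. We use the real field expanded by restricted analytic functions and all real powers. In the new variables both families are definable in this structure, because $e^{2W_jx}=\prod_i(e^{2x_i})^{W_{ji}}$.

The structure is o-minimal and polynomially bounded (Miller, 1994; van den Dries and Miller, 1996). We need two consequences:

- The members of a definable family of subsets of $\mathbb R$ have boundedly many components.
- A definable function that tends to zero as $t\downarrow0$ is $O(t^{2\eta})$ for some $\eta\in(0,1]$.

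Let $\varrho(t)$ be the supremum of the side lengths of axis-parallel cubes in $(-1,1)^N$ on which some $|\phi_\alpha|\le t$. Then $\varrho(t)\to0$. Otherwise compactness would give a member vanishing on an open set. Hence $\varrho(t)=O(t^{2\eta})$.

Take $\varrho>\varrho(t)$ and put $E_0=\{|\phi_\alpha|\le t\}$. Define $E_i=\{z:z+[0,\varrho]\mathbf e_i\subset E_{i-1}\}$, where $\mathbf e_i$ is the $i$th coordinate vector. These sets meet axis-parallel lines in boundedly many intervals. So $\operatorname{vol}E_i\ge\operatorname{vol}E_{i-1}-C\varrho$. Since $E_N$ is empty, $\operatorname{vol}E_0\le Ct^{2\eta}$.

The joint density of $X_0,\dots,X_{\ell-1}$ is at most $Ce^{-c|x|^2}$, uniformly in $\mu$. It is therefore bounded in the new variables. Thus $|\phi_\alpha|\le t$ has probability at most $Ct^{2\eta}$, which gives (R2) and (R3). ∎

## Appendix F. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\mathbf 1$ be the all-ones vector. The matrix $\Phi_k$ is nonnegative, so $\|\Phi_k\|\le\mathbf 1^\top\Phi_k\mathbf 1$. For fixed noise, the right side is the derivative in direction $\mathbf 1$ of the bounded function $X_0\mapsto\mathbf 1^\top(X_k-w_k)$. Its integral along every line parallel to $\mathbf 1$ is therefore at most $C$, uniformly in $k$.

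The density of $X_0$ is at most $Ce^{-c|x|^2}$. Hence $\mathsf E_\mu\|\Phi_k\|\le C$ and $\Lambda(1)\le0$. Lemma 2 gives $\lambda<0$ and $\kappa\ge1$, and Theorem 2 applies.

For sharpness, take $n=m=1$, $\pi_\theta(x)=Bx$ and $B\neq0$. The direction proportional to $(-B,1)$ is hidden and effective. With $\gamma=A+B^2\ge1$, the event $|X_0|\le1/\gamma$ gives $\inf_\mu\mathsf E_\mu|G'(X_0)|^p\ge c\gamma^{p-1}$. So $\Lambda(p)>0$ for each $p>1$ once $\gamma$ is large. Thus $\kappa\to1$ as $\gamma\to\infty$, and Theorem 4 finishes the proof. ∎

**Proof of Proposition 2.** Here $\gamma\ge1$, and $c,C$ are absolute constants. Let $v$ be a coordinate vector and put $y_k=\gamma H\Phi_kv$. Then
$$y_{k+1}=\gamma H\operatorname{diag}(d_j)\,y_k,\qquad d_j=\operatorname{sech}^2z_j,\qquad z=\gamma HX_k.$$
Condition on $X_0,\dots,X_{k-1}$. The $z_j$ are then independent $N(\gamma m_j,\gamma^2)$ with $\sum_jm_j^2\le n$. Let $s_k$ be the $(n/2)$th largest modulus of an entry of $y_k$. The set
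$$I=\{j:|y_{k,j}|\ge s_k,\ |m_j|\le2\}$$
has at least $n/4$ elements.

Call $j\in I$ active if $z_j\in[1,2]$, and let $Z$ count the active indices. Then $\mathbb EZ\ge cn/\gamma$, and
$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb Et^Z\,dt\le\int_0^1e^{-(1-t)\mathbb EZ}\,dt\le\frac{C\gamma}{n}.$$
Given that $j$ is active, $d_j$ has density at most $C$.

We use Theorem 1.2 of Rudelson and Vershynin (2015): if independent variables have densities at most $b$, any linear combination with a unit coefficient vector has density at most $\sqrt2\,b$. Condition on the active set and on the remaining $z_j$. For $Z\ge1$, the variable $\zeta_i=y_{k+1,i}/(\sqrt\gamma\,s_k)$ then has density at most $C\sqrt{n/(\gamma Z)}$. Hence $\mathbb E[\log^-|\zeta_i|;Z\ge1]\le C$.

For $Z=0$, fix $j\in I$. The density of $d_j$ is bounded in $L^{3/2}$ by a constant depending only on $\gamma$. So $\sup_b\mathbb E\log^-|d_j-b|\le C_\gamma$. Conditioning on the other coordinates gives
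$$\mathbb E[\log^-|\zeta_i|;Z=0]\le Ce^{-cn/\gamma}(C_\gamma+\log n),$$
which is at most 1 for large $n$.

At least $n/2$ entries of $y_{k+1}$ have modulus at most $s_{k+1}$. Therefore
$$\log^-\frac{s_{k+1}}{\sqrt\gamma\,s_k}\le\frac2n\sum_i\log^-|\zeta_i|.$$
It follows that $\mathbb E\log s_{k+1}\ge\mathbb E\log s_k+\frac12\log\gamma-C$. Since $s_k\le\gamma\|\Phi_k\|$, we obtain $\lambda\ge\frac12\log\gamma-C$, which is positive for large $\gamma$.

Finally fix $n$. We have $|\log|\Phi_kv||\le C_{\gamma,n}\sum_{j<k}(1+|X_j|)$ for unit $v$, locally uniformly in $\gamma>0$. By dominated convergence, $\inf h_k$ and $\sup\bar h_k$ in (A.7) are continuous in $\gamma$. So $\lambda$ is both a supremum and an infimum of continuous functions of $\gamma$, and is continuous. It is negative for $\gamma<1$, hence zero at some intermediate gain. ∎
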